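\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calB}{\mathcal{B}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Frank-Wolfe with Vertex Information Only: A Nearly Square-Root Lower Bound in Polylogarithmic Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With preset step sizes and radii, the Frank-Wolfe method and its linearly convergent local-oracle variants, including Simplex Frank-Wolfe, learn only one thing at each iterate: the vertex that minimizes the linearized objective. We prove a lower bound for every method restricted to this information. For each $\delta>0$ and all large $\kappa$, minimizing a $1$-smooth, $1/\kappa$-strongly convex function over the unit simplex to accuracy $1/\kappa$ takes more than $\kappa^{1/2-\delta}$ exact vertex queries. The bound holds in dimension polylogarithmic in $\kappa$ for randomized methods, and in dimension $O(\log\kappa)$ for deterministic ones. In these dimensions, polylogarithmically many first-order queries suffice. Consequently, no such method has a guarantee $\mathrm{poly}(n)\,T^{-2-\nu}$, with $\nu>0$, for smooth convex functions. For unconstrained problems that are well conditioned after a known diagonal scaling, and queried through the vertices of the $\ell_1$-ball, we show that the exponent $1/2$ is sharp. For general objectives on the simplex, the optimal exponent remains between $1/2$ and $1$.

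{\bf keywords:} Frank-Wolfe algorithm, simplex ball, local linear optimization oracle, oracle complexity, lower bounds, convex optimization
\end{abstract}

\section{Introduction}

The appeal of Frank-Wolfe (FW) methods \cite{FW,Jaggi} is the low cost of one iteration. For the problem
\begin{equation}\label{eq:problem}
 \min\ f(x)\qquad \mbox{s.t.}\quad x\in S_n:=\Big\{x\in\RR^n \ \Big|\ x\ge0,\ \sum_i x_i=1\Big\},
\end{equation}
the linear minimization oracle (LMO) merely locates the smallest entry of $\nabla f(x)$. Garber and Hazan \cite{GH} showed that one such call per iteration gives linear convergence on strongly convex problems. Wang, Qi and Zhang \cite{WQZ} then reduced the overhead to a few vector operations by means of their simplex ball. In both constructions the local oracle uses the gradient only through the index of its smallest entry.

The cost of an iteration thus leaves little room for improvement, and the remaining question is the number of iterations. In \cite{GH,WQZ} it is proportional to the condition number $\kappa$, and \cite{WQZ} asks for an extension to objectives that are only convex. Shrinking simplex balls resemble the localization sets of a cutting-plane method. One may therefore hope that a better use of the same cheap oracle would give $\mathrm{poly}(n)\log(1/\epsilon)$ iterations. We show that this is impossible. The dependence on $\kappa$ and on $1/\epsilon$ remains polynomial even when the dimension is very small.

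\subsection{Related Work}

The standard lower bounds for LMO-based methods rest on sparsity \cite{Jaggi,Lan,Zhao}, and they stop growing after about $n$ iterations. Recent bounds for strongly convex sets \cite{GL} also let the dimension grow with the number of calls. So does the classical bound of order $\sqrt\kappa$ for gradient methods \cite{NY,Nesterov}. This is unavoidable in those models. Cutting planes need only $O(n\log(1/\epsilon))$ first-order queries \cite{NY}. Halbey, Welzel and Pokutta \cite{HWP} obtain $\mathrm{poly}(n)\log(1/\epsilon)$ calls on any compact convex set when the LMO may be called in arbitrary directions. The bound of Canon and Cullum \cite{CC} does hold in fixed dimension, but it concerns one particular algorithm.

Other restrictions of first-order information have been studied. Basu, Kerger and Molinaro \cite{BKM} let the algorithm choose which bit of a subgradient to read, and the complexity then stays polynomial in $n$ and $\log(1/\epsilon)$. Vasin and Gasnikov \cite{VG} prove lower bounds for gradients with relative error, whereas our oracle makes no error. Exponential query bounds are known for Brouwer fixed points \cite{HPV}, where there is no convex objective. The closest proof pattern that we know is Blanchard's lower bound for feasibility problems with limited memory \cite{Blanchard}. There, too, progress on an outer problem requires solving inner problems repeatedly. Our methods have unlimited memory, so the repetition has to be forced by the objective itself. The resisting oracle in Section~\ref{sec:det} follows the general scheme of \cite{NY}.

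\subsection{The Price of Vertex Information: Main Results}

A \emph{vertex method} for \eqref{eq:problem} queries points $x\in S_n$ and receives an index of a smallest entry of $\nabla f(x)$. It may choose its queries and its output in $S_n$ by any rule, with unlimited computation and memory. Let $\calF_n(\kappa)$ be the class of $1$-smooth, $1/\kappa$-strongly convex functions on $S_n$ with $\max f-\min f\le1$.

\begin{theorem}\label{thm:rand}
Let $0<\delta<1/2$, let $\kappa$ be sufficiently large in terms of $\delta$, and let $n\ge(\log\kappa)^{45/\delta}$. For every randomized vertex method making at most $\kappa^{1/2-\delta}$ queries, there is an $f\in\calF_n(\kappa)$ on which its output $\widehat x$ satisfies
\[
 f(\widehat x)-f^*>1/\kappa
\]
with probability at least $4/5$. This remains true if each query returns the indices and exact values of the $\lceil\log\kappa\rceil$ smallest and the $\lceil\log\kappa\rceil$ largest entries of $\nabla f(x)$.
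\end{theorem}

\begin{theorem}\label{thm:det}
For $0<\delta<1/2$ there is a constant $C_\delta$ with the following property. If $\kappa\ge C_\delta$ and $n\ge C_\delta\log\kappa$, then every deterministic vertex method needs more than $\kappa^{1/2-\delta}$ queries to reach accuracy $1/\kappa$ on $\calF_n(\kappa)$. In particular, accuracy $2^{-n}$ on $\calF_n(2^n)$ requires $2^{\Omega(n)}$ deterministic queries.
\end{theorem}

Simplex Frank-Wolfe (SFW) with preset radii reaches accuracy $1/\kappa$ in $O(n^2\kappa\log\kappa)$ queries (Proposition~\ref{prop:sfw}). In polylogarithmic dimension, no vertex method can therefore improve on it by much more than a square root. We do not know whether such an improvement is possible for all of $\calF_n(\kappa)$. Theorem~\ref{thm:sharp} shows that it is possible, and optimal, for the class of unconstrained, diagonally scaled problems from which our instances are built.

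The construction orders groups of coordinates by the size of their partial derivatives. Each group has a hidden target, and a group that misses its target conceals all groups of lower index. The target is a rapidly varying function of the lower groups, so a move in those groups forces the method to find it again. Getting past $R$ consecutive groups takes about $R$ well-separated queries, and each of these needs the higher groups to be solved anew. Keeping the objective convex costs a factor of about $R^2$ in the condition number. Repeating this step gives the exponent $1/2$.

\subsection{Organization}

Section~\ref{sec:background} fixes the model and places SFW in it. Section~\ref{sec:family} constructs the hard objectives and proves the main counting lemma. Section~\ref{sec:lower} proves Theorems~\ref{thm:rand} and~\ref{thm:det}. Section~\ref{sec:sharp} gives the matching method for diagonally scaled problems, and Section~\ref{sec:conclusion} concludes. A Gaussian estimate is proved in the Appendix.

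\section{Notation and Background}\label{sec:background}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for a coordinate vector, $\mathbf 1$ for the all-ones vector, and $[n]=\{1,\dots,n\}$. Logarithms are natural. Scalar functions and minima act on vectors entrywise. A function $f$ is $L$-smooth and $\mu$-strongly convex if
\[
 \frac\mu2\|y-x\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac L2\|y-x\|^2
\]
throughout its domain. Its minimum value is $f^*$.

\subsection{The Vertex Oracle}

\begin{definition}[$s$-extreme oracle]
At $x\in S_n$, the $s$-extreme oracle returns the indices and values of the $s$ smallest and the $s$ largest entries of $\nabla f(x)$. Ties are broken in favor of the smaller index.
\end{definition}

For $s=1$ this oracle already reveals the FW vertex, so its lower bounds apply to vertex methods. Our objectives are defined on all of $\RR^n$, which makes $\nabla f$ unambiguous.

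\subsection{SFW as a Vertex Method}

The simplex oracle of \cite[Alg.~1]{WQZ} with radius $r$ returns
\[
 y=x-a+\|a\|_1e_i,\qquad a=\min\{x,r\mathbf1\},
\]
where $e_i$ is the FW vertex at $x$. The following bound is due to \cite{GH,WQZ}, in the preset-radius form suggested in \cite[Remark~2]{WQZ}. We include the proof to show that no other information is used.

\begin{proposition}\label{prop:sfw}
A deterministic vertex method achieves $f(x_t)-f^*\le e^{-t/(4n^2\kappa)}$ on $\calF_n(\kappa)$ after $t$ queries.
\end{proposition}

\begin{proof}
Let $\eta=1/(2n^2\kappa)$ and $\Delta_t=(1-\eta/2)^t$. Use the radius $r=\sqrt{2\kappa\Delta_t}$ at $x_t$, and set $x_{t+1}=x_t+\eta(y-x_t)$. Suppose that $f(x_t)-f^*\le\Delta_t$. Then the minimizer $x^*$ satisfies $\|x_t-x^*\|\le r$, so $x^*-x_t+a$ is nonnegative with sum $\|a\|_1$. Hence $\langle\nabla f(x_t),y-x^*\rangle\le0$. Since $\|y-x_t\|\le nr$, convexity and smoothness give
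\[
 f(x_{t+1})-f^*\le(1-\eta+\eta^2n^2\kappa)\Delta_t=\Delta_{t+1}.\qedhere
\]
\end{proof}

\begin{remark}(Scope of the model)
The model contains FW with any preset step sizes, the method of \cite{GH}, and SFW as above. It also contains the refined SFW of \cite{WQZ} with simple steps and inner loops of full length. Any extrapolation, restart or randomization based on past vertices is allowed. The model does not provide function values, line searches, the short step rule, away vertices restricted to an active set, or LMO calls on a modified gradient. Some such restriction is necessary in view of \cite{NY,HWP}.
\end{remark}

\section{A Family of Hard Objectives}\label{sec:family}

\subsection{Targets and the Objective}

Fix positive integers $p\ge2$, $K$, $s$, $q$ and a power of two $\Gamma$, with
\begin{equation}\label{eq:standing}
 \Gamma\ge2^{p+5},\qquad s\le q\le\Gamma .
\end{equation}
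Define
\begin{gather*}
 R=\Gamma^{p-1},\qquad M=\Gamma R,\qquad N=KR,\qquad J=pR,\qquad d=Nq,\\
 \gamma=\Gamma^{1/R},\qquad \alpha=\frac1{20R},\qquad A=1+\frac1R,\qquad \beta=\gamma A .
\end{gather*}
We will use the relations
\begin{equation}\label{eq:facts}
 \gamma^R=\Gamma,\quad \gamma^J=M,\quad \frac1M\le\frac\alpha4,\quad \beta\le2,\quad A^R\le e,\quad \sum_{t\ge1}A^{-t}=R .
\end{equation}
A vector $u\in\RR^d$ is split into $N$ \emph{groups} $u_1,\dots,u_N\in\RR^q$, with entries $u_{j,i}$.

Fix two $C^\infty$ functions on $\RR$. The loss $\ell$ satisfies $0\le\ell''\le2$ and $\ell'(t)=\sign t$ for $|t|\ge1$. The clipping function $\sigma$ satisfies $0\le\sigma'\le1$ and $|\sigma''|\le1$, with $\sigma(t)=t$ for $|t|\le5$ and $\sigma'(t)=0$ for $|t|\ge7$. For $j\in[N]$ and $u,v\in\RR^d$, put
\[
 z_j(u)=\big(\gamma^{j-J-k}\sigma(u_k)\big)_{1\le k\le j-J},\qquad
 E_jv=\big(A^{k-j}v_k\big)_{1\le k\le j-J}.
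\]
For $j\le J$ these vectors are empty, and a function of $z_j$ is a constant.

Let $\rho_j(u,u')$ be the distance between $z_j(u)$ and $z_j(u')$. We use the maximum norm in Section~\ref{sec:rand} and the Euclidean norm in Section~\ref{sec:det}. The present section applies to either choice. In both cases,
\begin{equation}\label{eq:rho}
 \rho_{j+t}\ge\gamma^t\rho_j\quad(t\ge0),\qquad
 \rho_{j+J}(u,u')\ge\|\sigma(u_j)-\sigma(u'_j)\|_\infty .
\end{equation}

\begin{definition}[Admissible targets]\label{def:adm}
A family of $C^\infty$ functions $\Phi_{j,i}$ of $z_j$, for $j\in[N]$ and $i\in[q]$, with values in $[-3,3]$ is \emph{admissible} if, for all $u,u',v\in\RR^d$ and every coordinate vector $e\in\RR^d$,
\begin{gather}
 \sum_{j,i}\langle\nabla\Phi_{j,i},E_jv\rangle^2\le M\|v\|^2,\qquad
 \sum_{j,i}\big|\nabla^2\Phi_{j,i}[E_jv,E_jv]\big|\le M\|v\|^2,\label{eq:A1}\\
 \sum_{j,i}|\langle\nabla\Phi_{j,i},E_je\rangle|\le M,\label{eq:A2}\\
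 |\Phi_{j,i}(z_j(u))-\Phi_{j,i}(z_j(u'))|\le M\rho_j(u,u')\quad\mbox{for all }j,i.\label{eq:A3}
\end{gather}
The derivatives of $\Phi_{j,i}$ are evaluated at $z_j(u)$.
\end{definition}

Replacing some targets by zero preserves admissibility. Define the \emph{mismatch} $m_{j,i}(u)=u_{j,i}-\Phi_{j,i}(z_j(u))$ and the function
\[
 H(u)=\sum_{j=1}^N\beta^{-2j}\sum_{i=1}^q\Big(\ell(m_{j,i}(u))+\frac\alpha2u_{j,i}^2\Big).
\]

\begin{lemma}\label{lem:H}
For admissible targets, the following statements hold.
\begin{enumerate}
\item[(1)] We have $\partial_{k,i}H=\beta^{-2k}r_{k,i}$, where
\begin{equation}\label{eq:r}
 r_{k,i}=\ell'(m_{k,i})+\alpha u_{k,i}-\sigma'(u_{k,i})\,\tau_{k,i}
\end{equation}
and $|\tau_{k,i}|\le1/M$. The number $\tau_{k,i}$ depends on the targets only through their values and gradients at $z_j(u)$ for $j>k$.
\item[(2)] If $|m_{k,i}|\ge1$, then $|r_{k,i}|\ge1-3\alpha$.
\item[(3)] For $v\in\RR^d$ and $w=(\beta^kv_k)_k$, we have $\frac\alpha2\|v\|^2\le\nabla^2H[w,w]\le3\|v\|^2$.
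\end{enumerate}
\end{lemma}

\begin{proof}
(1) The derivative of $z_j$ with respect to $u_{k,i}$ is $M^{-1}\beta^{j-k}\sigma'(u_{k,i})E_je_{k,i}$. The chain rule gives \eqref{eq:r} with
\[
 \tau_{k,i}=\frac1M\sum_{j\ge k+J}\beta^{k-j}\sum_{i'}\ell'(m_{j,i'})\langle\nabla\Phi_{j,i'},E_je_{k,i}\rangle .
\]
Here $|\ell'|\le1$ and $\beta^{k-j}\le1/M$, so \eqref{eq:A2} gives $|\tau_{k,i}|\le1/M$.

(2) If $m_{k,i}\ge1$, then $u_{k,i}\ge-2$ and $r_{k,i}\ge1-2\alpha-1/M$. The other sign is symmetric.

(3) Let $v'_{k,i}=\sigma'(u_{k,i})v_{k,i}$, so that $\|v'\|\le\|v\|$. Differentiating twice gives
\begin{align*}
 \nabla^2H[w,w]={}&\alpha\|v\|^2+\sum_{j,i}\ell''(m_{j,i})\Big(v_{j,i}-\frac1M\langle\nabla\Phi_{j,i},E_jv'\rangle\Big)^2\\
 &-\frac1{M^2}\sum_{j,i}\ell'(m_{j,i})\nabla^2\Phi_{j,i}[E_jv',E_jv']-\sum_{k,i}\sigma''(u_{k,i})\tau_{k,i}v_{k,i}^2 .
\end{align*}
By \eqref{eq:A1}, the second term lies between $0$ and $2(1+M^{-1/2})^2\|v\|^2$. By \eqref{eq:A1} and part (1), each of the last two terms has absolute value at most $\|v\|^2/M\le\alpha\|v\|^2/4$. Both bounds follow, since $R\ge128$.
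\end{proof}

We now rescale $H$ and transfer it to the simplex. For $y\in\RR^d$, set
\begin{equation}\label{eq:h}
 u_j=4d\,\beta^{2j}A^jy_j,\qquad h(y)=\frac{H(u)}{4d},\qquad\mbox{so that}\quad \partial_{j,i}h=A^jr_{j,i}.
\end{equation}
For $n\ge2d$, write $x=(x^+,x^-,x^0)\in\RR^d\times\RR^d\times\RR^{n-2d}$ and define
\[
 f(x)=\frac1L\Big(h(x^+-x^-)+\frac\mu2\|x\|^2\Big),\qquad
 \mu=\frac{\alpha}{128d},\quad L=25d\,(8\Gamma)^{2K}.
\]
Each query $x$ determines $y=x^+-x^-$ and hence $u$. We also refer to $u$ as the query.

\begin{lemma}\label{lem:f}
Suppose that the targets are admissible and that
\begin{equation}\label{eq:kappa}
 \Gamma^{3p+2}(16\Gamma)^{2K}\le\kappa .
\end{equation}
Then $L/\mu\le\kappa$ and $f\in\calF_n(\kappa)$. If $|m_{1,i}(u)|\ge2$ for some $i$, then $h(y)-h^*\ge2\mu$, and any corresponding $x\in S_n$ has $f(x)-f^*>1/\kappa$.
\end{lemma}

\begin{proof}
We have $L/\mu=64000R^3K^2q^2(8\Gamma)^{2K}$. This is at most $\kappa$, because $64000\le\Gamma^3$, $K\le2^K$ and $q\le\Gamma$.

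Let $\Lambda_0$ be the diagonal matrix with entries $12d(\beta A)^{2j}$ on group $j$. Lemma~\ref{lem:H}(3) and \eqref{eq:facts} give
\begin{equation}\label{eq:diag}
 \frac\alpha6\Lambda_0\preceq\nabla^2h\preceq\Lambda_0\preceq12d(8\Gamma)^{2K}I .
\end{equation}
The map $x\mapsto x^+-x^-$ has norm $\sqrt2$. Hence $f$ is $1$-smooth and $\mu/L$-strongly convex.

Let $u^*$ minimize $H$ over $\RR^d$. By Lemma~\ref{lem:H}(2), all its mismatches have absolute value below $1$. Thus $\|u^*\|_\infty\le4$, and the corresponding $y^*$ has $\|y^*\|_1\le1$. It therefore equals $x^+-x^-$ for some $x\in S_n$. It follows that $h^*\le Lf^*\le h^*+\mu/2$. Every $x\in S_n$ has $\|y-y^*\|\le2$, so \eqref{eq:diag} also gives $\max f-\min f\le1$.

The targets of group $1$ are constants. Therefore $|m_{1,i}(u)|\ge2$ implies $|u_{1,i}-u^*_{1,i}|\ge1$. By Lemma~\ref{lem:H}(3), $H(u)-H^*\ge\alpha/(4\beta^2)\ge\alpha/16$. Consequently $h(y)-h^*\ge2\mu$ and $f(x)-f^*\ge3\mu/(2L)>1/\kappa$.
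\end{proof}

\subsection{What a Query Reveals}

\begin{definition}[Blocking]
Group $j$ \emph{blocks} $u$ if $|m_{j,i}(u)|\ge1$ for at least $s$ indices $i$. It blocks $u$ \emph{firmly} if $|m_{j,i}(u)|\ge2$ for at least $s$ indices. The point $u$ \emph{reaches} group $j$ if no group $k>j$ blocks it.
\end{definition}

A point that reaches group $j$ also reaches every higher group.

\begin{lemma}\label{lem:mask}
Consider two admissible families with the same values and gradients at $z_k(u)$ for all $k\ge j$. If group $j$ blocks $u$, then the $s$-extreme oracle gives the same answer for both families at any corresponding $x\in S_n$. The entry of $\nabla h(y)$ with largest absolute value also has the same index and value for both.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:H}(1), $r_{k,i}$ is the same for both families when $k\ge j$. It is also the same when $|u_{k,i}|\ge7$, for then $r_{k,i}=\sign u_{k,i}+\alpha u_{k,i}$. Every remaining coordinate satisfies, for both families,
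\[
 |\partial_{k,i}h|\le A^{j-1}(1+8\alpha).
\]
On the other hand, $A(1-3\alpha)=(1+20\alpha)(1-3\alpha)>1+9\alpha$. By Lemma~\ref{lem:H}(2), at least $s$ coordinates of group $j$ therefore satisfy
\[
 |\partial_{j,i}h|>A^{j-1}(1+8\alpha)+\mu .
\]
This proves the statement about $h$. Finally, $L\nabla f(x)=(\nabla h,-\nabla h,0)+\mu x$, and the entries of $\mu x$ lie in $[0,\mu]$. So each entry on which the two gradients might differ has $s$ common entries strictly below it and $s$ strictly above it. It does not affect the answer.
\end{proof}

\subsection{Counting the Queries}

Consider a finite sequence of queries. A query is \emph{fresh} for group $j$ if it reaches $j$ and has $\rho_j$-distance greater than $2$ from every earlier query that reaches $j$. Put
\[
 \lambda=R^{1/(p+3)}=\Gamma^{1-4/(p+3)} .
\]
By \eqref{eq:standing}, $\lambda\le\Gamma/16$. The next lemma is the core of both lower bounds.

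\begin{lemma}\label{lem:count}
Let the targets be admissible. Suppose that every query that is fresh for a group is firmly blocked by that group. If some query reaches group $1$, then there are at least $\lambda^{K-p-4}$ queries.
\end{lemma}

\begin{proof}
We first record a separation property. If $k+J\le N$, and group $k$ blocks $u$ firmly but does not block $u'$, then
\begin{equation}\label{eq:sep}
 \rho_{k+J}(u,u')\ge1/2 .
\end{equation}
Indeed, some index $i$ has $|m_{k,i}(u)|\ge2$ and $|m_{k,i}(u')|<1$. If the two values of $\Phi_{k,i}$ differ by at least $1/2$, then $\rho_k(u,u')\ge1/(2M)$ by \eqref{eq:A3}. Otherwise $|u_{k,i}-u'_{k,i}|\ge1/2$. Since $|u'_{k,i}|\le4$, this gives $|\sigma(u_{k,i})-\sigma(u'_{k,i})|\ge1/2$. In either case \eqref{eq:sep} follows from \eqref{eq:rho}.

We prove the following claim by downward induction on $b\in[K]$.
\begin{quote}
If a query $u$ reaches group $bR$, then at least $\lambda^{K-b-p-3}$ queries lie within $\rho_{bR}$-distance $\Gamma/2$ of $u$.
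\end{quote}
The case $b=1$ implies the lemma. For $b\ge K-p-3$ the query $u$ itself suffices, so assume $b<K-p-3$ and put $j=bR$.

For each $k\in\{j+1,\dots,j+R\}$, build a chain of queries that reach $k$, as follows. Start at $u$. While the current query is not fresh for $k$, pass to an earlier query that reaches $k$ and has $\rho_k$-distance at most $2$ from it. The chain ends at a query $u^{(k)}$ that is fresh for $k$. By \eqref{eq:rho}, its steps also have $\rho_j$-length at most $2$.

\emph{Case 1: some chain goes farther than $\Gamma/4$ from $u$ in $\rho_j$.} For each $t=0,\dots,\Gamma/16-1$, choose a query on this chain whose $\rho_j$-distance from $u$ lies in $[4t,4t+2]$. These queries reach group $j+R$, and their pairwise $\rho_j$-distances are at least $2$. Their $\rho_{j+R}$-balls of radius $\Gamma/2$ lie in their $\rho_j$-balls of radius $1/2$. These balls are therefore disjoint and within $\rho_j$-distance $\Gamma/2$ of $u$. By induction, the number of queries in them is at least
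\[
 \frac\Gamma{16}\,\lambda^{K-(b+1)-p-3}\ge\lambda^{K-b-p-3}.
\]

\emph{Case 2: all chains stay within $\rho_j$-distance $\Gamma/4$ of $u$.} Let $j<k'<k\le j+R$. Group $k$ blocks $u^{(k)}$ firmly. It does not block $u^{(k')}$, which reaches $k'$. Put $j'=(b+p+3)R$, so that $k+J+2R\le j'\le N$. By \eqref{eq:sep} and \eqref{eq:rho},
\[
 \rho_{j'}(u^{(k)},u^{(k')})\ge\Gamma^2/2>\Gamma .
\]
Thus the $\rho_{j'}$-balls of radius $\Gamma/2$ around the $R$ queries $u^{(k)}$ are disjoint. They lie within $\rho_j$-distance $\Gamma/2$ of $u$, and their centers reach $j'$. By induction, the number of queries in them is at least
\[
 R\,\lambda^{K-(b+p+3)-p-3}=\lambda^{K-b-p-3}.\qedhere
\]
\end{proof}

\section{Lower Bounds over the Simplex}\label{sec:lower}

Fix $0<\delta<1/2$ and let $p=\lceil8/\delta\rceil$. In both proofs below, $\Gamma$ satisfies \eqref{eq:standing} and $\log\Gamma=o(\log\kappa)$ as $\kappa\to\infty$. Let $K$ be the largest integer satisfying \eqref{eq:kappa}. Then $K\le\log\kappa$, $K\to\infty$, and
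\[
 K\log(16\Gamma)=\Big(\frac12-o(1)\Big)\log\kappa,\qquad
 \frac{\log\lambda}{\log(16\Gamma)}\ge\frac{1-4/(p+3)}{1+4/(p+5)}\ge1-\delta .
\]
Hence, for all large $\kappa$,
\begin{equation}\label{eq:budget}
 \lambda^{K-p-4}>\kappa^{1/2-\delta}.
\end{equation}
It remains to find admissible targets that firmly block fresh queries.

\subsection{Randomized Methods}\label{sec:rand}

Here $\rho_j$ uses the maximum norm. Take $s=\lceil\log\kappa\rceil$, $q=\lceil200\log\kappa\rceil$, and a power of two $\Gamma\in[\log^4\kappa,\,2\log^4\kappa]$. For large $\kappa$, condition \eqref{eq:standing} holds and
\[
 2d=2KRq\le\Gamma^p\le(\log\kappa)^{5p}\le(\log\kappa)^{45/\delta}.
\]

Fix a $C^\infty$ function $\pi$ that vanishes outside $(-1,1)$ and satisfies $\sum_{c\in\ZZ}\pi(t-c)^2=1$ for all $t$. One is obtained by normalizing a bump function that is positive exactly on $(-1,1)$. Let $\xi_{j,i,c}$ be independent standard normal variables, where $c$ ranges over the integer vectors of the same length as $z_j$. Define
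\begin{equation}\label{eq:field}
 Z_{j,i}(z)=\sum_c\xi_{j,i,c}\prod_\nu\pi(z_\nu-c_\nu),\qquad \Phi_{j,i}=3\sin Z_{j,i},
\end{equation}
where $\nu$ runs over the scalar coordinates of $z$. For each $z$, the variable $Z_{j,i}(z)$ is standard normal. Its value and its derivatives at $z$ involve only those $\xi_{j,i,c}$ with $\|c-z\|_\infty<1$.

\begin{lemma}\label{lem:gauss}
For large $\kappa$, the targets \eqref{eq:field} are admissible with probability at least $9/10$.
\end{lemma}

The proof is in Appendix~\ref{app:gauss}.

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
Draw the targets independently of the method's random seed. We run the method against the following auxiliary oracle. At a query $u$, it scans the groups in the order $N,N-1,\dots,1$. At group $j$ it reads all $\xi_{j,i,c}$ with $\|c-z_j(u)\|_\infty<1$, and it stops if this group blocks $u$. The scanned groups are exactly those that $u$ reaches. It then returns the $s$-extreme answer for the objective in which the targets of the unscanned groups are set to zero.

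This answer is determined by the query and the variables read. When the targets are admissible, it equals the true answer by Lemma~\ref{lem:mask}.

Suppose that a scan arrives at group $j$ and that the query is fresh for $j$. This event, and the query itself, are determined by the seed and the variables read so far. By freshness, none of the variables about to be read has been read before. Conditionally on the past, the values $Z_{j,i}(z_j(u))$, $i\in[q]$, are therefore independent and standard normal.

For a standard normal $Z$,
\[
 \Pr(3\sin Z\le-2)=\Pr(3\sin Z\ge2)\ge\Pr(0.73\le Z\le2.41)>1/5 .
\]
Whatever the value of $u_{j,i}$, one of these two events implies $|m_{j,i}(u)|\ge2$. Since $s\le q/10$, Hoeffding's inequality shows that firm blocking fails with conditional probability at most $e^{-q/50}\le\kappa^{-4}$. The same estimate applies to group $1$ and the output $\widehat x$, provided that no scan has visited group $1$.

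There are at most $\kappa$ queries and $N\le\kappa$ groups. Hence, with probability at least $9/10-(\kappa^2+1)\kappa^{-4}\ge4/5$, the targets are admissible and none of these failures occurs. On this event the run agrees with the run against the true oracle. By Lemma~\ref{lem:count} and \eqref{eq:budget}, no query reaches group $1$. So group $1$ blocks the output firmly, and Lemma~\ref{lem:f} gives $f(\widehat x)-f^*>1/\kappa$. By averaging, there is a fixed admissible family for which this happens with probability at least $4/5$ over the seed.
\end{proof}

\begin{corollary}\label{cor:rates}
Let $c,\nu>0$. No randomized vertex method guarantees, for all $n$ and $T$, an expected error $O(n^cT^{-2-\nu})$ after $T$ queries on $1$-smooth convex functions over $S_n$. Nor does any guarantee, for all $n$, $\kappa$ and $T$, an expected error $O\big(n^c\exp(-T/(n^c\kappa^{1/2-\nu}))\big)$ on $\calF_n(\kappa)$.
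\end{corollary}

\begin{proof}
Choose $0<\delta<\nu$ with $(1/2-\delta)(2+\nu)>1$. Take $n=\lceil(\log\kappa)^{45/\delta}\rceil$ and $T=\lfloor\kappa^{1/2-\delta}\rfloor$. Both proposed bounds are $o(1/\kappa)$, while Theorem~\ref{thm:rand} gives an expected error of at least $4/(5\kappa)$.
\end{proof}

\subsection{Deterministic Methods in Logarithmic Dimension}\label{sec:det}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Now $\rho_j$ uses the Euclidean norm. Take $s=q=1$ and drop the index $i$. Let $\chi(z)=\chi_0(\|z\|^2)$, where $\chi_0:\RR\to[0,3]$ is $C^\infty$, $\chi_0(0)=3$, and $\chi_0=0$ on $[1,\infty)$. The gradient and the Hessian of $\chi$ have norm at most some constant $C_0\ge1$, in every dimension. Let $\Gamma$ be the least power of two that is at least $\max\{2^{p+5},C_0^2\}$. Then $R$ depends only on $\delta$, and $2d\le2R\log\kappa$.

Start with all targets equal to zero. At a query $u$, scan $j=N,N-1,\dots,1$. If $u$ has $\rho_j$-distance greater than $2$ from all earlier queries whose scans visited $j$, add $\pm\chi(\,\cdot-z_j(u))$ to $\Phi_j$. The old $\Phi_j$ vanishes at $z_j(u)$, so we can choose the sign to make $|m_j(u)|\ge3$. Whether or not a bump was added, stop the scan if group $j$ now blocks $u$. Answer the query using the current objective.

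The bumps within each target have disjoint supports. Thus $|\Phi_j|\le3$, and the first two derivatives of $\Phi_j$ have norm at most $C_0$. By \eqref{eq:facts},
\[
 \sum_j\|E_jv\|^2\le R\|v\|^2,\qquad \sum_j\|E_je\|\le R .
\]
Since $C_0^2R\le M$, the targets are admissible at all times.

A new bump in $\Phi_j$ vanishes near $z_j(u')$ for every earlier query $u'$ whose scan visited $j$. Hence, for the final targets, each query reaches exactly the groups that its scan visited. All answers remain correct by Lemma~\ref{lem:mask}, and all fresh queries are firmly blocked.

If there are at most $\kappa^{1/2-\delta}$ queries, then none reaches group $1$, by Lemma~\ref{lem:count} and \eqref{eq:budget}. After the method has produced its output, choose the constant $\Phi_1\in\{-3,3\}$ so that the output has mismatch at least $3$ in absolute value in group $1$. The targets remain admissible, and no answer changes, by Lemma~\ref{lem:mask}. Lemma~\ref{lem:f} shows that the error exceeds $1/\kappa$.

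For the last assertion, take $\delta=1/4$ and $\kappa=e^{n/C_{1/4}}$. We may assume $C_{1/4}\ge2$, so that $\kappa\le2^n$ and $\calF_n(\kappa)\subseteq\calF_n(2^n)$.
\end{proof}

\section{A Matching Method for Diagonally Scaled Problems}\label{sec:sharp}

By \eqref{eq:diag}, the functions $h$ behind our instances are well conditioned after a diagonal change of variables. We now determine the optimal exponent for such functions. In this section the minimization is unconstrained. A query at any $y\in\RR^n$ returns the vertex $\pm e_i$ of the $\ell_1$-ball that minimizes $\langle\nabla h(y),\cdot\rangle$.

\begin{definition}[Diagonally scaled problems]
An instance of $\calD_n(\kappa)$ consists of a diagonal matrix $\Lambda$, which is given to the method, and a $C^2$ function $h:\RR^n\to\RR$, such that
\[
 \kappa^{-1}I\preceq\Lambda\preceq I,\qquad n^{-1}\Lambda\preceq\nabla^2h\preceq\Lambda,\qquad\|\nabla h(0)\|_\infty\le1 .
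\]
\end{definition}

Let $v_t$ denote the vertex returned at $y_t$. We consider the iteration
\begin{equation}\label{eq:alg}
 y_0=0,\qquad y_{t+1}=y_t+\theta_t\Lambda^{-1/2}v_t,\qquad
 \theta_t=(1-\eta)^t,\quad \eta=\frac1{24n^2\sqrt\kappa}.
\end{equation}
This is a forward stagewise method \cite{EHJT} with unequal, geometrically shrinking steps. It uses no momentum. Our analysis works with boxes in the space of gradients, in the spirit of the dual view of FW in \cite{Bach}.

\begin{theorem}\label{thm:sharp}
On $\calD_n(\kappa)$, the iteration \eqref{eq:alg} satisfies
\begin{equation}\label{eq:rate}
 h(y_t)-h^*\le12n^2\kappa\exp\Big(-\frac{t}{12n^2\sqrt\kappa}\Big).
\end{equation}
Conversely, let $\delta$, $\kappa$ and $n$ be as in Theorem~\ref{thm:rand}. Every randomized method with at most $\kappa^{1/2-\delta}$ queries has, on some instance of $\calD_n(\kappa)$, error greater than $1/\kappa$ with probability at least $4/5$.
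\end{theorem}

\begin{proof}
Put $w=\Lambda^{1/2}y$, $F(w)=h(y)$ and $b_i=\Lambda_{ii}^{-1/2}\in[1,\sqrt\kappa]$. Then $F$ is $1$-smooth and $1/n$-strongly convex, $\partial_iF=b_i\partial_ih$, and $w_{t+1}=w_t+\theta_tv_t$. Define
\begin{gather*}
 \calB(w,g)=F(w)-\langle g,w\rangle-\min_{w'}\big\{F(w')-\langle g,w'\rangle\big\},\\
 Q=\{g\mid|g_i|\le2b_i-1\mbox{ for all }i\},\qquad \Psi(w,\theta)=\min_{g\in\theta Q}\calB(w,g).
\end{gather*}
The conjugate of $F$ is $n$-smooth. So, as a function of $g$, $\calB$ is nonnegative and $n$-smooth, and it vanishes at $\nabla F(w)$. Therefore $\|\nabla_g\calB\|^2\le2n\calB$, and $\sqrt{\calB}$ is $\sqrt{n/2}$-Lipschitz in $g$.

Let $S=3n^2$. We show by induction that $\Psi(w_t,\theta_t)\le S\theta_t^2$. At $t=0$ the left side is zero, since $\nabla F(0)\in Q$. For the induction step, write $\theta=\theta_t$.

If $\|\nabla h(y_t)\|_\infty\ge2\theta$, then $\langle\nabla F(w_t)-g,v_t\rangle\le-\theta$ for every $g\in\theta Q$. By smoothness, the step lowers each $\calB(\cdot,g)$ by at least $\theta^2/2$. Otherwise $\nabla F(w_t)$ is within distance $\theta\sqrt n$ of $\theta Q$. Then $\nabla F(w_{t+1})$ is within distance $2\theta\sqrt n$ of it, and $\Psi(w_{t+1},\theta)\le2n^2\theta^2$. In both cases,
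\[
 \sqrt{\Psi(w_{t+1},\theta)}\le\theta\sqrt{S-1/2}\le\theta\sqrt S\,\Big(1-\frac1{4S}\Big).
\]
Every $g\in\theta Q$ has norm at most $2\theta\sqrt{n\kappa}$. Replacing $g$ by $(1-\eta)g$ thus raises $\sqrt{\calB}$ by at most $\eta\theta\sqrt{S\kappa}$. Since $\eta\le\eta\sqrt\kappa=1/(8S)$, we obtain $\sqrt{\Psi(w_{t+1},\theta_{t+1})}\le(1-\eta)\theta\sqrt S$. This completes the induction.

Replacing $g$ by $0$ in the same way gives
\[
 h(y_t)-h^*=\calB(w_t,0)\le(1+\sqrt\kappa)^2S\theta_t^2\le4S\kappa\,e^{-2\eta t},
\]
which is \eqref{eq:rate}.

For the lower bound, take $h/L$ and $\Lambda_0/L$ from Section~\ref{sec:family}, with the parameters and targets of Section~\ref{sec:rand}. For each of the remaining $n-d$ coordinates, add the term $y_i^2/2$ and set $\Lambda_{ii}=1$. For admissible targets this is an instance of $\calD_n(\kappa)$. Indeed, \eqref{eq:diag} holds with $6/\alpha=120R\le d\le n$, the entries of $\Lambda_0/L$ lie in $[\mu/L,1]$, and $\|\nabla h(0)\|_\infty\le2A^N\le L$. The matrix $\Lambda$ and the added coordinates do not depend on the targets. The statements about $h$ in Lemmas~\ref{lem:f} and~\ref{lem:mask}, as well as Lemma~\ref{lem:count}, hold for arbitrary points of $\RR^d$. The proof of Theorem~\ref{thm:rand} therefore applies and gives an error of at least $2\mu/L>1/\kappa$.
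\end{proof}

\section{Conclusion}\label{sec:conclusion}

The FW vertex carries enough information for linear convergence, but far less than the gradient does. On a simplex of polylogarithmic dimension, it leaves a complexity of at least $\kappa^{1/2-\delta}$, where first-order methods need only polylogarithmically many queries. No choice of balls, radii or steps that is based on the vertices alone can avoid this. To go polynomially beyond the rate $T^{-2}$ on smooth convex problems, with constants polynomial in $n$, an extension of SFW must use more information about the objective. The constants in our bounds are large, and we have not tried to optimize them.

The main question left open is whether the exponent $1/2$ can be attained on all of $\calF_n(\kappa)$. The method of Section~\ref{sec:sharp} needs a known diagonal scaling and no constraints. Without these assumptions, the best upper bound that we know with polynomial dependence on $n$ is linear in $\kappa$.

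\appendix
\section*{Appendix}
\section{Proof of Lemma~\ref{lem:gauss}}\label{app:gauss}

We use Dudley's inequality \cite[Sect.~8.1]{Vershynin}. Let $X$ be a centered, separable Gaussian process whose index set has diameter $\Delta$ and covering numbers $\mathcal N(\epsilon)$ in the metric $\|X_t-X_{t'}\|_{L^2}$. Then
\[
 \mathbb E\sup_tX_t\le C\int_0^\Delta\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon .
\]
Here and below, $C$ denotes an absolute constant that may change from line to line.

\begin{proof}
Let $\varphi_1(t)=(\pi(t-c))_{c\in\ZZ}$. This is a unit vector in $\ell_2(\ZZ)$, so $\langle\varphi_1,\varphi_1'\rangle=0$. Its first three derivatives have norm at most $C$. The coefficient vector of $Z_{j,i}(z)$ in \eqref{eq:field} is the tensor product $\varphi(z)=\bigotimes_\nu\varphi_1(z_\nu)$.

The vectors $\partial_\nu\varphi$ are pairwise orthogonal. So are the vectors $\partial_\nu\partial_{\nu'}\varphi$ with $\nu<\nu'$, because each inner product contains a factor $\langle\varphi_1,\varphi_1'\rangle$. Bounding the terms with $\nu=\nu'$ by the triangle inequality, we get
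\begin{equation}\label{eq:feature}
 \|\nabla\varphi[v]\|\le C\|v\|,\qquad \|\nabla^2\varphi[v,v]\|\le C\|v\|^2 .
\end{equation}
By polarization, $\nabla^2\varphi$ has norm at most $C$ as a bilinear map. The triangle inequality also shows that $\nabla^3\varphi$ has norm at most $Cd^{3/2}$ as a trilinear map.

Write $\omega=\sigma(u)$, which ranges over a cube contained in $[-7,7]^d$. Each $z_j$ is a linear function of $\omega$ with norm at most $\gamma^N=\Gamma^K\le\kappa$. Let $P_j$ be fixed linear maps of norm at most one from $\RR^d$ to the space of $z_j$. For $r\in\{1,2\}$ and $a,v$ in the unit ball of $\RR^d$, define
\[
 X_r(\omega,a,v)=\sum_{j,i}a_{j,i}\,\nabla^rZ_{j,i}(z_j)[P_jv,\dots,P_jv].
\]
The fields $Z_{j,i}$ are independent, so $X_r$ has variance at most $C$ by \eqref{eq:feature}. The derivative bounds also show that $X_r$ is $Cd^{3/2}\kappa$-Lipschitz as a map from $(\omega,a,v)$ into $L^2$. Since $d\le\kappa$, we have $\log\mathcal N(\epsilon)\le3d\log(C\kappa^3/\epsilon)$ for $\epsilon\le\Delta$. Dudley's inequality gives
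\[
 \mathbb E\sup X_r\le C\sqrt{d\log\kappa}.
\]

Apply this bound three times: with $P_j=E_j$ for $r=1$ and for $r=2$, and with $P_jv=(v_k)_{k\le j-J}$ for $r=1$. The three suprema are nonnegative. By Markov's inequality, with probability at least $9/10$ they are all at most $G:=C\sqrt{d\log\kappa}$, where we may assume $G\ge\sqrt d$. On this event, for all $u$ and $v$,
\begin{gather*}
 \sum_{j,i}\langle\nabla Z_{j,i},E_jv\rangle^2\le G^2\|v\|^2,\qquad
 \sum_{j,i}\big(\nabla^2Z_{j,i}[E_jv,E_jv]\big)^2\le G^2\|v\|^4,\\
 \|\nabla Z_{j,i}\|\le G\quad\mbox{for all }j,i .
\end{gather*}

Now apply the chain rule to $\Phi_{j,i}=3\sin Z_{j,i}$, and the Cauchy--Schwarz inequality over the $d$ pairs $(j,i)$. The two sums in \eqref{eq:A1} are at most $9G^2\|v\|^2$ and $(3\sqrt d\,G+3G^2)\|v\|^2$. The sum in \eqref{eq:A2} is at most $3\sqrt d\,G$. The range of $z_j$ is convex, so \eqref{eq:A3} holds in the maximum norm with constant $3\sqrt d\,G$. For large $\kappa$, all these constants are at most
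\[
 9G^2\le CKRq\log\kappa\le CR\log^3\kappa\le\Gamma R=M.\qedhere
\]
\end{proof}

\end{document}
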